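# The best local order of first-order methods on analytic functions is the secant order in dimension $n-n^{1/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract** Modified secant equations use function values to improve curvature information. We determine, up to a logarithmic factor, how much any first-order method can gain over the secant method near a nondegenerate minimizer of an analytic function on $\mathbb R^n$, in exact arithmetic. Let $\sigma_d>1$ solve $t^d(t-1)=1$, so that $\sigma_n$ is the order of the multivariate secant method. If the third derivative is Hölder continuous with exponent $\nu$, a method using one function value and one gradient per iteration attains any prescribed local R-order below $\sigma_{n-m}$, where $m\sim(2\ln(1+\nu)\,n/\ln n)^{1/2}$. A gradient-only variant does the same with $m$ smaller by an asymptotic factor $\sqrt2$. Conversely, for $n\ge27$, no method guarantees an R-order above $\sigma_{n-4\lceil\sqrt n\rceil-2}$ on entire functions, even with randomization, unlimited memory and free line searches.

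**Keywords** Modified secant equation · Function value information · Order of convergence · Line search · Lower bound

**Mathematics Subject Classification** 90C53 · 65K05 · 65Y20

## 1 Introduction

We study the problem

$$\min\{f(x)\mid x\in\mathbb R^n\}\tag{1}$$

near a local minimizer $x^*$ with positive definite Hessian. Write $h=\nabla f$, and let $\|\cdot\|$ be the Euclidean or operator norm.

Many conjugate gradient and quasi-Newton methods put function values into the secant equation [2–4]. Liu and Feng [1] name this device as a reason for the performance of their algorithm, and prove a linear rate for uniformly convex functions. Behind such work lies a general question. How much faster can a method become if it makes the best use of every function value and gradient it has seen, including those from its line searches?

We measure speed by the R-order $\liminf_k(-\ln\|x_k-x^*\|)^{1/k}$. For real $d\ge0$, define $\sigma_d\in(1,2]$ by

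$$\sigma_d^{\,d}(\sigma_d-1)=1.$$

The multivariate secant method has order $\sigma_n$ when its points remain in general position [5–7]. The same number occurs for variable metric methods under an independence assumption on the steps [8]. In one variable, Brent, Winograd and Wolfe [9] found the maximal order of root-finding methods with memory. In several variables, Brent [10] compared the efficiencies of particular methods, and Castro Marín [11] recently bounded the order of methods without memory. These results do not bound general methods with memory for (1).

We consider three types of method. Each may use randomization and arbitrary measurable rules depending on its whole history.

**Type G.** Each iteration evaluates $h$ at one point, the current iterate.

**Type F.** Each iteration evaluates $f$ and $h$ at that point.

**Type L.** Iteration $k$ chooses a line $\Gamma_k$ through $x_{k-1}$, is told $f$ and $h$ on the *whole line*, and then chooses $x_k\in\Gamma_k$.

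Type L includes conjugate gradient and quasi-Newton methods with exact or Wolfe line searches, in particular Algorithm 1 of [1]. It also includes type F: spend one iteration learning the data at the starting point, and thereafter use the line through the current and next evaluation points.

For each type, take the supremum of the R-orders that a method can guarantee for every analytic problem (1), from all starting points sufficiently close to $x^*$ (almost surely, if it is randomized). Write this supremum as $\sigma_{n-\Delta}$. Thus $\Delta$ is the number of dimensions saved relative to the secant method, and $\Delta_G\le\Delta_F\le\Delta_L$. We prove three results.

- Modified secant equations, applied to points that the secant method would soon discard or has already discarded, give $\Delta_F\ge(1-o(1))\sqrt{2\ln2\cdot n/\ln n}$.
- Gradients at nearly coincident points give $\Delta_G\ge(1-o(1))\sqrt{\ln2\cdot n/\ln n}$.
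- For $n\ge27$, we have $\Delta_L\le4\lceil\sqrt n\rceil+2$.

Hence $\Delta=n^{1/2+o(1)}$ for all three types. To our knowledge, neither an unbounded saving nor an upper bound of this precision was known.

Section 2 constructs the methods, and Section 3 proves the bound for all methods. Section 4 lists some values of the order, and Section 5 states what remains open.

## 2 Unconstrained optimization with function values

Let $x_k$ be the current point. For $i<k$, suppress the dependence on $k$ and put

$$s_i=x_k-x_i,\qquad y_i=h_k-h_i,\qquad \varrho_i=(h_k+h_i)^Ts_i+2(f_i-f_k).$$

The secant equation $Bs_i=y_i$ describes $H_k=\nabla^2f(x_k)$ with relative error $O(\|s_i\|)$. The methods of [1, 3, 4] correct it by $\varrho_{k-1}$ or its positive part. Zhang, Deng and Chen [2] showed that the correction $3\varrho_i$ makes the scalar equation

$$s_i^TBs_i=s_i^Ty_i+3\varrho_i\tag{2}$$

exact for cubic functions. Several secant equations are used at once in [12], and multi-step methods with function values appear in [13].

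Our observation is that (2) stays accurate for about $n/\ln n$ iterations longer than the secant equation from the same point. By symmetry, $n-m$ secant equations leave only $m(m+1)/2$ entries of the Hessian undetermined. The old scalar equations can supply these entries.

**Assumption 1** Near $x^*$, the function $f$ is three times differentiable and its third derivative is Hölder continuous with exponent $\nu\in(0,1]$. Moreover, $h(x^*)=0$ and $\nabla^2f(x^*)$ is positive definite.

Fix positive integers $d,m$ with $d+m=n$, and let $N=m(m+1)/2$.

**Lemma 1** *Let $T\ge d+N$. For almost every choice of unit vectors $\omega_1,\dots,\omega_T$ there is a constant $C$ such that*

$$\|M\|\le C\Big(\sum_{i\in I}\|M\omega_i\|+\sum_{i\in I'}|\omega_i^TM\omega_i|\Big)\tag{3}$$

*for all symmetric $M$ and all disjoint index sets with $|I|=d$, $|I'|=N$. The inequality persists, with $2C$, if each occurrence of each $\omega_i$ is perturbed sufficiently little.*

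*Proof* For fixed $I,I'$, inequality (3) says that a linear map of $M$ is injective. This is the nonvanishing of a polynomial in the vectors, and is unaffected by rescaling them. The map is injective when the vectors in $I$ are $e_1,\dots,e_d$ and those in $I'$ are $e_i+e_j$, $d<i\le j\le n$. It is therefore injective for almost every choice. There are finitely many pairs $I,I'$, and the last assertion follows by continuity. □

Fix such vectors and extend them periodically.

**Algorithm 1**

**Step 0.** Choose $t>1$ and $z_0$ with $0<\delta:=\|h(z_0)\|<1$. Set $T=d+N$, $r_k=\delta^{\,t^{k-T-2}}$ for all $k$, and start with $k=1$.

**Step 1.** Put $x_k=z_{k-1}+r_k\omega_k$, and evaluate $f_k$ and $h_k$.

**Step 2.** If $k\le T$, put $z_k=z_0$. Otherwise let $B_k$ minimize

$$\sum_{i=k-d}^{k-1}\frac{\|Bs_i-y_i\|^2}{\|s_i\|^2}+\sum_{i=k-T}^{k-d-1}\frac{(s_i^TBs_i-s_i^Ty_i-3\varrho_i)^2}{\|s_i\|^4}\tag{4}$$

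over symmetric matrices $B$, and put $z_k=x_k-B_k^{-1}h_k$.

**Step 3.** Increase $k$ by one and return to Step 1.

**Theorem 1** *Let Assumption 1 hold, and suppose $1<t<\sigma_d$ and $t^N\le1+\nu$. If $z_0\ne x^*$ is sufficiently close to $x^*$, then Algorithm 1 is well defined and $\|x_k-x^*\|\le2r_k$ for all $k$. In particular, its R-order is at least $t$.*

*Proof* Put $\gamma=t^{-d}$. Since $t<\sigma_d$, we have $1+\gamma>t$. Choose $\theta>0$ with $1+\theta<t$ and $t(1+\theta)<1+\gamma$. We prove by induction that

$$\|z_{k-1}-x^*\|\le r_k^{1+\theta}.\tag{5}$$

All estimates below are uniform in $k$ as $\delta\to0$. In particular, $r_k\to0$ and $r_{k+1}/r_k=r_k^{t-1}\to0$ uniformly.

For $k\le T+1$, inequality (5) follows from $\|z_0-x^*\|=O(\delta)$ and $\delta=r_{T+2}\le r_k^t$. Suppose it holds up to some $k\ge T+1$. Then

$$x_i-x^*=r_i(\omega_i+o(1))\quad(i\le k),\qquad s_i=-r_i(\omega_i+o(1))\quad(i<k).\tag{6}$$

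Every cubic polynomial $\phi$ in one variable satisfies

$$\phi''(0)=6(\phi(1)-\phi(0))-4\phi'(0)-2\phi'(1).$$

Apply this identity to the cubic Taylor polynomial of $\lambda\mapsto f(x_k-\lambda s_i)$. Together with the usual secant estimate, it gives

$$s_i^TH_ks_i-s_i^Ty_i-3\varrho_i=O(r_i^{3+\nu}),\qquad H_ks_i-y_i=O(r_i^2).$$

Since $t^N\le1+\nu$, the square root of (4) at $B=H_k$ is

$$O\big(r_{k-d}+r_{k-T}^{1+\nu}\big)=O(r_k^\gamma).$$

Its value at $B_k$ is no larger. Lemma 1 and (6) now give $\|B_k-H_k\|=O(r_k^\gamma)$. They also show that $B_k$ is unique. Thus $B_k$ has a bounded inverse, and

$$z_k-x^*=B_k^{-1}\big(B_k(x_k-x^*)-h_k\big)=O(r_k^{1+\gamma}).$$

For small $\delta$, its norm is at most $r_k^{t(1+\theta)}=r_{k+1}^{1+\theta}$. This proves (5), and the theorem follows. □

The scalar equations can also be obtained from gradients, at half the rate.

**Algorithm 2** Run Algorithm 1 with $T=d+2N$ and the following changes.

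**Step 1′.** Define $x_k$ as before. For odd $k$, evaluate $\hat h_k=h(x_k)$. For even $k=i+1$, put $v_i=x_{i+1}-x_i$, evaluate $h$ only at $x_i+r_iv_i$, and set

$$w_i=\frac{h(x_i+r_iv_i)-h(x_i)}{r_i},\qquad \hat h_k=h(x_i)+w_i.$$

**Step 2′.** Use $\hat h$ in place of $h$, also in the definition of $y_i$. Replace the second sum in (4) by

$$\sum_{\substack{k-T\le i<k-d\\ i\ \mathrm{odd}}}\frac{(v_i^TBs_i-2v_i^Ty_i+s_i^Tw_i)^2}{\|v_i\|^2\|s_i\|^2}.$$

**Theorem 2** *Let Assumption 1 hold, and suppose $1<t<\sigma_{d+3}$ and $t^{2N}\le1+\nu$. If $z_0\ne x^*$ is sufficiently close to $x^*$, then Algorithm 2 is well defined and its evaluation points converge with R-order at least $t$.*

*Proof* Repeat the induction for (5) with $\gamma=t^{-d-3}>t-1$. In addition to (6), we have

$$v_i=-r_i(\omega_i+o(1)),\qquad w_i=H_iv_i+O(r_i^3),\qquad \hat h_j=h(x_j)+O(r_{j-1}^2).$$

Since $1<t<\sigma_1$, we have $2/t-1\ge t^{-3}$. The normalized residuals of $H_k$ in the first sum of (4) are therefore

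$$O(r_{i-1}^2/r_i)=O\big(r_i^{\,t^{-3}}\big)=O(r_k^\gamma).$$

The trapezoidal rule for the derivative of $\lambda\mapsto v_i^Th(x_i+\lambda s_i)$ gives

$$v_i^TH_ks_i=2v_i^T\big(h(x_k)-h(x_i)\big)-s_i^TH_iv_i+O(r_i^{3+\nu}).$$

Hence the $N$ normalized residuals in the second sum are $O(r_i^{1+\nu}+r_{k-1}^2/r_i)=O(r_k^\gamma)$. Lemma 1 again gives $\|B_k-H_k\|=O(r_k^\gamma)$.

Also $\hat h_k-h(x_k)=O(r_k^{2/t})=O(r_k^{1+\gamma})$. Thus $z_k-x^*=O(r_k^{1+\gamma})$, which closes the induction. The $k$th evaluation point is within $O(r_{k-1})$ of $x^*$. □

## 3 Arbitrary line search methods

We now show that no method saves more than $O(\sqrt n)$ dimensions. As in [9], we use perturbations that leave all previous replies unchanged. Call a polynomial *singular* on a set if it and its gradient vanish there.

The square of an affine function is singular on a whole block of search lines, but its value at $x^*$ is too small for our purpose. For the most recent old block we use the first power instead. We compensate by making a quadratic factor vanish on that block. This imposes $O(n)$ conditions, which a quadratic form in $O(\sqrt n)$ variables can absorb.

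The objective will be random:

$$f(x)=\tfrac12x^Tx+g(x),\qquad g(x)=\varepsilon\sum_{\alpha}\xi_\alpha\frac{x^\alpha}{|\alpha|!}.\tag{7}$$

Here $\varepsilon>0$, the sum is over all multi-indices, and the $\xi_\alpha$ are independent standard normal variables. The function $f$ is almost surely entire. For a polynomial $q=\sum q_\alpha x^\alpha$, put

$$\|q\|_*^2=\sum_\alpha(|\alpha|!\,q_\alpha/\varepsilon)^2.$$

By Cauchy–Schwarz, there is $C_0\ge1$ such that $|q|\le C_0\|q\|_*$ on the complex ball of radius $2$.

**Assumption 2** We have $|g|\le1/16$ on the complex ball of radius $2$.

This event has probability tending to one as $\varepsilon\to0$. Even the weaker bound $|g|\le1/8$ gives, by Cauchy's estimates,

$$\|\nabla g\|\le\tfrac18,\qquad\|\nabla^2g\|\le\tfrac12\tag{8}$$

on the complex unit ball. Then $-\nabla g$ is a contraction of that ball, with a unique fixed point $x^*$. For real $g$, this is the minimizer of $f$ on the real unit ball, and $H=\nabla^2f(x^*)$ has eigenvalues in $[1/2,3/2]$.

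The first lemma shows that a large space of quadratic forms acts nondegenerately away from one small subspace.

**Lemma 2** *Let $V$ be a Euclidean space of dimension $m$, and let $1\le b\le m$ be an integer. Let $\mathcal Q$ be a subspace of the symmetric operators on $V$ with*

$$\operatorname{codim}\mathcal Q<b\Big(m-\frac{3b+1}{2}\Big).$$

*There is a subspace $Z\subset V$ with $\dim Z\le b-1$ and the following property. For every $z\in V$ and every subspace $Y\subset V$ with $\dim Y\le b+1$, some $Q\in\mathcal Q$ satisfies*

$$\|Q\|\le1,\qquad Qz\perp Y,\qquad\|Qz\|\ge\frac{\operatorname{dist}(z,Z)}{5m}.$$

*Proof* Let $E$ be the set of $z$ for which $\|Qz\|\le\|Q\|$ holds on some subspace of codimension at most $b+1$ in $\mathcal Q$. This set is closed, by compactness of the Grassmannian.

Fix $R>0$. Among tuples $z_1,\dots,z_j\in E$ with $\|z_i\|\le R$ and $0\le j\le m$, choose one maximizing

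$$(4m)^{-j}\operatorname{vol}(z_1,\dots,z_j).$$

Here $\operatorname{vol}$ is the volume of the parallelepiped, and the empty tuple has volume one. Let $Z_R$ be the span of the chosen tuple. Adding a vector shows that every $z\in E$ with $\|z\|\le R$ is within $4m$ of $Z_R$. Deleting a vector shows that each $z_i$ is at distance at least $4m$ from the span of the others.

Suppose $j\ge b$, and let $W=\operatorname{span}(z_1,\dots,z_b)$. There is a subspace $\mathcal Q'$ of codimension at most $b(b+1)$ in $\mathcal Q$ on which $\|Qz_i\|\le\|Q\|$ for all $i\le b$. If $v=\sum_{i\le b}c_iz_i$, then $|c_i|\le\|v\|/(4m)$. Writing $\Pi$ for the orthogonal projection onto $W$, we obtain

$$\|Q\Pi\|\le\|Q\|/4\qquad(Q\in\mathcal Q').$$

If also $(I-\Pi)Q(I-\Pi)=0$, then $Q=Q\Pi+\Pi Q(I-\Pi)$ has norm at most $\|Q\|/2$, so $Q=0$. Thus $\mathcal Q'$ injects into the symmetric operators on $W^\perp$. Counting dimensions gives

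$$\operatorname{codim}\mathcal Q\ge bm-\frac{b(b-1)}2-b(b+1)=b\Big(m-\frac{3b+1}2\Big),$$

a contradiction. Hence $\dim Z_R\le b-1$.

Let $Z$ be a subsequential limit of $Z_R$ as $R\to\infty$. All of $E$ is within $4m$ of $Z$. If $z\in Z$, take $Q=0$. Otherwise $5mz/\operatorname{dist}(z,Z)\notin E$. The subspace $\{Q\in\mathcal Q:Qz\perp Y\}$ has codimension at most $b+1$ in $\mathcal Q$, so it contains the required $Q$. □

For the rest of this section, let $n\ge27$ and put

$$b=\lceil\sqrt n\rceil,\qquad m=4b,\qquad p=n-m\ge3.$$

Fix a method of type L. We attach subspaces to its search lines.

First choose affine subspaces $A_k$ of dimension $p$ such that

$$A_k\supset\Gamma_i\quad(k-p<i\le k,\ i\ge1),\qquad\dim(A_k\cap A_{k+1})\ge p-1.\tag{9}$$

This can be done inductively, because consecutive lines meet. The last $p-1$ lines up to $\Gamma_k$ lie in a $(p-1)$-dimensional affine subspace of $A_k$. Since $\Gamma_{k+1}$ meets that subspace, the two lie in a $p$-dimensional one.

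Let $V_k$ be the $m$-dimensional normal space of $A_k$. Let $\pi_k(x)\in V_k$ be $x$ minus its nearest point in $A_k$. For a symmetric operator $Q$ on $V_k$, the polynomial

$$P_Q(x)=\pi_k(x)^TQ\,\pi_k(x)$$

is singular on $A_k$. Let $\mathcal Q_k$ consist of those $Q$ for which $P_Q$ vanishes on every $\Gamma_i$ with $k-2p<i\le k-p$.

Going backwards, each of these lines meets a line on which $P_Q$ already vanishes, so it imposes at most two conditions. Therefore

$$\operatorname{codim}\mathcal Q_k\le2p<2b^2\le b\Big(m-\frac{3b+1}2\Big).$$

Let $Z_k$ be supplied by Lemma 2, and put

$$S_k=A_k+Z_k,\qquad D_k=\min\{1,\operatorname{dist}(x^*,S_k)\}.$$

Then $\dim S_k<n$. Set $D_k=1$ for $k\le0$.

All the requirements on these subspaces are semialgebraic in the lines, so the choices can be made measurably. Note that $S_{k+1}$ is determined by the first $k$ replies and the method's random seed. The next lemma says that $x^*$ is unlikely to be close to $S_{k+1}$ if an unseen perturbation moves it away from that subspace.

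**Lemma 3** *Almost surely on the event of Assumption 2, the following holds for all sufficiently large $K$. Let $0\le k<K$, and let $q$ be any real polynomial of degree at most $2K$ that is singular on $\Gamma_1,\dots,\Gamma_k$. If $\nabla q(x^*)$ is normal to $S_{k+1}$, then*

$$\|\nabla q(x^*)\|\le2^{7K}\|q\|_*\big(D_{k+1}+2^{-4^K}\big).\tag{10}$$

*Proof* Fix $k<K$. Condition on the random seed, the coefficients of (7) of degree above $2K$, and the first $k$ replies.

Let $\mathcal P$ be the space of polynomials of degree at most $2K$ that are singular on $\Gamma_1,\dots,\Gamma_k$. Each reply is an affine observation of a finite-dimensional standard Gaussian vector, selected using the earlier replies. By induction on the replies, $f$ is conditionally a fixed function plus a standard Gaussian vector in $(\mathcal P,\|\cdot\|_*)$.

Choose, measurably, an orthonormal basis of $\mathcal P$. Choose also affine functions vanishing on $S_{k+1}$ whose gradients form an orthonormal basis of its normal space. Take one basis polynomial $u$ and one of these functions $\ell$. Condition further on all Gaussian coordinates except the coordinate $\xi$ along $u$. Where (8) holds, put

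$$F(\xi)=\ell(x^*(\xi)),\qquad\text{so that}\qquad F'(\xi)=-\nabla\ell^TH^{-1}\nabla u(x^*).$$

For $\eta>0$ and an integer $i\ge1$, call $\xi$ *bad* if Assumption 2 holds and

$$|F(\xi)|\le\eta2^{-i},\qquad|F'(\xi)|\ge2^{-i}.$$

We claim that the probability of a bad value is at most $Ci\eta$, where $C$ depends only on $C_0$.

Partition the real line into intervals of length $a=1/(32C_0)$. Suppose an interval $J$ contains a bad point $\xi_0$. For complex $\xi$ with $|\xi-\xi_0|\le2a$, we have $|g|\le1/8$ on the complex ball of radius $2$. By (8), the fixed point $x^*(\xi)$ is holomorphic on this disc, and $|F'|\le2C_0$ there.

Jensen's formula shows that $F'$ has at most $i+\log_2(2C_0)$ zeros in $J$. On each subinterval where $F$ is monotone, the bad set has length at most $2\eta$. The suprema of the Gaussian density over the intervals of the partition have a finite sum. This proves the claim.

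Take $\eta=2^{-6K}$, and sum over $1\le i\le4^K$, over $k<K$, and over all pairs $(u,\ell)$. Since $\dim\mathcal P\le(2K+1)^n$, the total probability is $O(K^{n+1}2^{-2K})$. By the Borel–Cantelli lemma, almost surely none of these bad events occurs for large $K$.

If $|F'|\ge2^{-4^K}$, use the least $i\ge1$ with $|F'|\ge2^{-i}$. Together with $|F'|\le2C_0$, this gives in every case

$$|\nabla\ell^TH^{-1}\nabla u(x^*)|\le4C_0\,2^{6K}D_{k+1}+2^{-4^K}.\tag{11}$$

Finally, let $q$ be as in the statement, with $\nabla q(x^*)\ne0$. It may depend on $f$ in any way. Put $w=\nabla q(x^*)/\|\nabla q(x^*)\|$. Then

$$\tfrac23\|\nabla q(x^*)\|\le w^TH^{-1}\nabla q(x^*).$$

Expand $w$ and $q$ in the two bases and apply (11). The expansion costs a factor of at most $\sqrt{n\dim\mathcal P}\,\|q\|_*$, which proves (10) for large $K$. □

**Theorem 3** *Let $n\ge27$ and $t=\sigma_{n-4\lceil\sqrt n\rceil-2}$. Apply any method of type L to (7), with starting point and random seed independent of $f$. Almost surely on the event of Assumption 2,*

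$$\|x_K-x^*\|\ge\exp(-K^3t^K)$$

*for all sufficiently large $K$.*

*Proof* Fix a realization for which Lemma 3 holds, and let $K$ be large.

**First part.** We prove that, for $0\le k<K$,

$$D_{k+1}+2^{-4^K}\ge2e^{-K^2}D_k\,D_{k-p}\prod_{i\ge2}D_{k-ip}^2.\tag{12}$$

For $k=0$, apply Lemma 3 to $q(x)=w^Tx$, where $w$ is a unit normal of $S_1$.

For $k\ge1$, put $z=\pi_k(x^*)$, so that $\operatorname{dist}(z,Z_k)=\operatorname{dist}(x^*,S_k)$. By (9), the direction space of $S_{k+1}$ projects onto a subspace of $V_k$ of dimension at most $1+(b-1)=b$. Let $Y$ be the span of that subspace and $z$. After scaling down if necessary, Lemma 2 gives $Q\in\mathcal Q_k$ with

$$\|Q\|\le1,\qquad Qz\perp Y,\qquad\|Qz\|=D_k/(5m).$$

In particular, $P_Q(x^*)=0$, and $\nabla P_Q(x^*)=2Qz$ is normal to $S_{k+1}$.

For $j\ge1$, choose an affine function $\ell_j$ vanishing on $S_j$, with $\ell_j(x^*)=D_j$ and $\|\nabla\ell_j\|\le1$. Put $\ell_j=1$ for $j\le0$, and define

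$$q=P_Q\,\ell_{k-p}\prod_{i\ge2}\ell_{k-ip}^2.$$

This polynomial is singular on every $\Gamma_j$ with $j\le k$:

- If $j>k-p$, then $P_Q$ is singular on $\Gamma_j$.
- If $k-2p<j\le k-p$, then both $P_Q$ and $\ell_{k-p}$ vanish on $\Gamma_j$.
- If $j\le k-2p$, then one of the squared factors vanishes on $\Gamma_j$.

Its degree is at most $2k$, and

$$\nabla q(x^*)=2Qz\;D_{k-p}\prod_{i\ge2}D_{k-ip}^2.$$

The Taylor coefficients at $x^*$ of $P_Q$ and of the $\ell_j$ are bounded by a constant depending only on $n$. Since $\|x^*\|\le1$, it follows that $\|q\|_*\le\varepsilon^{-1}(2K)!\,C^K$ with $C=C(n)$. Lemma 3 now gives (12) for large $K$.

**Second part.** Since $t=\sigma_{p-2}$, we have $t^p(t-1)=t^2$ and $t^p-1\ge1/(t-1)$. Hence

$$1+\frac2{t^p-1}\le2t-1\le t^p(t-1),$$

and therefore

$$1+t^{-p}+2\sum_{i\ge2}t^{-ip}\le t.\tag{13}$$

We show by induction that $D_k\ge\exp(-K^2kt^k)$ for $0\le k\le K$. This is true for $k=0$. If it holds up to $k<K$, then by (13) the right side of (12) is at least

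$$2\exp\big(-K^2-K^2kt^{k+1}\big)\ge2\exp\big(-K^2(k+1)t^{k+1}\big).$$

For large $K$, the term $2^{-4^K}$ is at most $\exp(-K^32^K)$, and hence at most half of this quantity. This closes the induction.

Since $x_K\in\Gamma_K\subset S_K$, we have $\|x_K-x^*\|\ge D_K\ge\exp(-K^3t^K)$. □

**Corollary 1** *As $n\to\infty$,*

$$(1-o(1))\sqrt{\frac{n\ln2}{\ln n}}\le\Delta_G\le\Delta_F\le\Delta_L\le4\lceil\sqrt n\rceil+2,\qquad\Delta_F\ge(1-o(1))\sqrt{\frac{2n\ln2}{\ln n}}.$$

*For each of the three types, the optimal order $\tau_n$ on analytic problems satisfies*

$$\frac{\ln\tau_n}{\ln\sigma_n}=1+n^{-1/2+o(1)}.$$

*Proof* Put $\lambda(d)=\ln\sigma_d$. The equation $d\,\lambda+\ln(e^\lambda-1)=0$ gives, as $d\to\infty$,

$$\lambda(d)\sim\frac{\ln d}{d},\qquad\frac{\lambda'(d)}{\lambda(d)}=-\frac1{d+\sigma_d/(\sigma_d-1)}\sim-\frac1d.\tag{14}$$

In Theorem 1, every $t\in(1,\sigma_{n-m})$ is admissible if $\tfrac12m(m+1)\lambda(n-m)\le\ln(1+\nu)$. By (14), this permits $m\sim(2\ln(1+\nu)\,n/\ln n)^{1/2}$. Theorem 2 similarly permits a saving $m-3\sim(\ln(1+\nu)\,n/\ln n)^{1/2}$. Analytic functions satisfy Assumption 1 with $\nu=1$, which proves the lower bounds.

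For the upper bound, fix a method, choose $\varepsilon$ so that Assumption 2 has positive probability, and apply Theorem 3 to every rational starting point. By Fubini's theorem, there is an entire $f$ satisfying Assumption 2 for which the conclusion holds almost surely from all these points. Every neighborhood of $x^*$ contains one of them, so $\Delta_L\le4\lceil\sqrt n\rceil+2$.

The last assertion follows from (14), since $\lambda(n-\Delta)/\lambda(n)=1+(1+o(1))\Delta/n$ when $\Delta=o(n)$. □

## 4 Numerical values of the order

A method of order $t$ needs about $\ln\ln(1/\epsilon)/\ln t$ evaluations to reach a very small accuracy $\epsilon$. Table 1 evaluates Theorem 1 for $\nu=1$, using values of $m$ with $\sigma_{n-m}^{m(m+1)/2}\le2$. The last column is $1-\ln\sigma_n/\ln\sigma_{n-m}$. The entries come from the formulas, not from experiments.

**Table 1** Orders approached by Algorithm 1

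| $n$ | $m$ | Secant order $\sigma_n$ | New order $\sigma_{n-m}$ | Asymptotic saving in gradient evaluations |
|---|---|---|---|---|
| 2 | 1 | 1.466 | 1.618 | 21% |
| 3 | 1 | 1.380 | 1.466 | 16% |
| 8 | 2 | 1.213 | 1.255 | 15% |
| 22 | 3 | 1.107 | 1.119 | 9% |

## 5 Discussion

Modified secant equations raise the local order of convergence when they are retained for old points, and Hölder continuity of the third derivative suffices for this in large dimensions. The number of dimensions saved is within a factor $O(\sqrt{\ln n})$ of what any line search method can achieve on analytic problems.

Two questions remain open. We have not closed the gap between $\sqrt{n/\ln n}$ and $\sqrt n$, and we have not shown that the three optimal orders differ. The algorithms are local, assume exact arithmetic and store $O(n^2)$ numbers, so they are not proposed as replacements for conjugate gradient methods on large problems.
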